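# A SHORT PROOF OF MEAN SQUARE CONVERGENCE FOR KERNEL-TYPE QUANTILE ESTIMATORS UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Q_n(p)$ be the kernel-smoothed product-limit quantile of a randomly right-censored sample, with bandwidth $h_n\to0$. The mean square convergence theorem of Lio and Padgett is given an elementary proof, with the sharper bound $O(h_n^2+n^{-1})$. It is assumed that the kernel is a bounded density with compact support, that $p$ lies below the level at which censoring becomes certain, that the lifetime distribution has a positive derivative at its $p$th quantile, and that the observations have a finite fourth moment. The proof consists of stopping one discrete-time martingale at the product-limit quantile. If the lifetimes have a density which is continuous and positive at the quantile, the same martingale gives asymptotic normality of $Q_n(p)$ about the smoothed true quantile, with no moment condition.

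*Key words:* right censoring, product-limit quantile, kernel estimator, mean square convergence, optional stopping.

## 1. INTRODUCTION AND PRELIMINARIES

The quantile function of a lifetime distribution $F_0$ is $Q^0(p)=\xi_p=\inf\{x:F_0(x)\ge p\}$, $0<p<1$. Under right censoring it is usually estimated by inverting the product-limit estimator of Kaplan and Meier (1958). Padgett (1986) smoothed this inverse with a kernel, and Lio and Padgett (1985) proved that the resulting estimator $Q_n(p)$ converges in mean square. That result, their Theorem 4.1, is the subject of this paper. Its proof uses the quantile representation of Cheng (1984), strong approximation by a generalized Kiefer process (Csörgő, 1983), and a moment result of Mauro (1985). Mean squared errors were taken up again by Lio and Padgett (1987).

Another route is to take an exponential inequality for the product-limit estimator, invert it, and integrate the resulting tail bound. Such inequalities were given by Földes and Rejtő (1981), Bitouzé, Laurent, and Massart (1999), and Cui and Papanicolaou (2026). The difficulty then lies in the inequality, which rests on empirical process bounds or continuous-time martingales. Since this route is available, no priority is claimed here for the rate $h_n^2+n^{-1}$.

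The proof in Section 2 uses no previous result on censored data. The observations are examined in order of rank, so that the numbers at risk are not random. A martingale is then stopped at the product-limit quantile itself, so that nothing has to be inverted. Beyond the inequalities of Markov and Cauchy–Schwarz, the only tools are optional stopping at a bounded time and a binomial tail bound. Section 3, which is not needed for Section 2, obtains asymptotic normality from the same martingale.

The ingredients are classical. The treatment of exponential spacings follows Rényi (1953), and the martingale approach to censoring is due to Aalen (1978) and Gill (1980). The martingale used below is the usual counting-process likelihood ratio (Andersen et al., 1993), read at the ordered observations; de Roos and Jacobs (2026) use related martingales for finite-sample tests. Restricting attention to large risk sets is also standard, and is done, for example, by Cui and Papanicolaou (2026).

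Let $X_1^0,\dots,X_n^0$ be a sample of nonnegative lifetimes from $F_0$, and let $U_1,\dots,U_n$ be an independent sample of nonnegative censoring times from $H$. One observes $X_i=\min(X_i^0,U_i)$ and $\Delta_i=I(X_i^0\le U_i)$. Let $Z_1\le\dots\le Z_n$ be the ordered $X_i$, with uncensored values first in a tie, and let $\delta_k$ be the indicator belonging to $Z_k$. Put $r_k=n-k+1$ and

$$A_0=0,\qquad A_k=-\sum_{j\le k}\delta_j\log(1-1/r_j)\quad(k<n),\qquad A_n=\infty .$$

The product-limit estimator puts mass $e^{-A_{k-1}}-e^{-A_k}$ at $Z_k$. Thus, as in Lio and Padgett (1985), any remaining mass goes to $Z_n$. With $\ell(t)=-\log(1-t)$, its quantile function is

$$\hat Q_n(t)=Z_{k(t)},\qquad k(t)=\min\{k:A_k\ge \ell(t)\},\qquad 0<t<1 .$$

The kernel-type estimator is

$$Q_n(p)=h_n^{-1}\int_0^1\hat Q_n(t)\,K\big((t-p)/h_n\big)\,dt .$$

Write $T=\sup\{t\in(0,1):H(Q^0(t))<1\}$. The following conditions will be referred to:

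(h.1) $h_n>0$ and $h_n\to0$;

(K.1) $K$ is a bounded probability density which vanishes outside some interval $[-c,c]$;

(F.1) $F_0$ has a density $f_0$.

Condition (F.1) is used only in Section 3.

## 2. MEAN SQUARE CONVERGENCE

**THEOREM 2.1.** *Suppose that (h.1) and (K.1) hold, $0<p<T$, $F_0$ has a positive derivative at $\xi_p$, and $E(X_1^4)<\infty$. Then*

$$E\{[Q_n(p)-Q^0(p)]^2\}=O(h_n^2+n^{-1}).$$

This contains Theorem 4.1 of Lio and Padgett (1985). That theorem assumes more smoothness of $F_0$ near $\xi_p$, and it puts the moment condition on $X_1^0\ge X_1$. Its bound is a sum of nonnegative terms, among them a squared bias $O(h_n^2)$ and a term $O(n^{-5/6}(\log n)^{5/2})$, so it follows from the bound above. Note that Theorem 2.1 gives mean square convergence however fast $h_n$ decreases.

The proof uses a change of scale and two lemmas. Let $\psi(u)=Q^0(1-e^{-u})$ for $u>0$. The lifetimes may be represented as $X_i^0=\psi(W_i)$, where the $W_i$ are independent standard exponential variables, independent of the $U_i$. Put $C_i=\ell(F_0(U_i))\in[0,\infty]$. By the definition of a quantile,

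$$\psi(u)\le U_i\iff u\le C_i . \tag{2.1}$$

In particular, $\Delta_i=I(W_i\le C_i)$.

List the items by increasing $V_i=\min(W_i,C_i)$, breaking ties by $U_i$ and then by $i$. With probability one, only censored items are tied. By (2.1) and the monotonicity of $\psi$ and $F_0$, the list also has increasing $X_i$, with uncensored values first in a tie. Hence, if $Y_1\le\dots\le Y_n$ are the ordered $V_i$,

$$Z_k=\psi(Y_k)\quad\text{whenever }\delta_k=1 . \tag{2.2}$$

Set $Y_0=0$. Let $\mathcal F_k$ be generated by all the $U_i$ together with the labels, values $Y_j$, and indicators $\delta_j$ of the first $k$ items in the list.

Fix an integer $N$ with $4\le N<n$, and put $m=n-N$. For $j\le m$ one has $r_j>N$, and therefore

$$\sum_{j\le m}\frac1{r_j^{2}}\le\frac1N,\qquad 0\le A_j-A_{j-1}-\frac{\delta_j}{r_j}\le \frac1{r_j^{2}},\qquad A_j-A_{j-1}\le\frac1N . \tag{2.3}$$

**LEMMA 2.1.** *For $|\lambda|\le N/2$, the sequence*

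$$L_k=e^{-\lambda Y_k}\prod_{j\le k}(1+\lambda/r_j)^{\delta_j},\qquad 0\le k\le m,$$

*is an $(\mathcal F_k)$-martingale with mean one.*

PROOF. Condition on $\mathcal F_{k-1}$ and write $r=r_k$. All that is known about the $W_i$ of the $r$ remaining items is that they exceed $Y_{k-1}$. By lack of memory, the excesses are independent standard exponentials, so their minimum $\zeta$ is exponential with rate $r$. The distance $d\in[0,\infty]$ from $Y_{k-1}$ to the smallest remaining $C_i$ is known. Since $Y_k-Y_{k-1}=\min(\zeta,d)$ and $\delta_k=I(\zeta\le d)$,

$$E\big[(1+\lambda/r)^{\delta_k}e^{-\lambda(Y_k-Y_{k-1})}\,\big|\,\mathcal F_{k-1}\big]
=\int_0^d(r+\lambda)e^{-(r+\lambda)x}\,dx+e^{-(r+\lambda)d}=1 . \tag{2.4}$$

As $L_0=1$, the lemma follows. ∎

**LEMMA 2.2.** *For every stopping time $\kappa\le m$,*

$$E\exp\big(N^{1/2}\,|Y_\kappa-A_\kappa|\big)\le2e^2 .$$

PROOF. Take $\lambda=\pm N^{1/2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, (2.3) gives

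$$\delta_j\log(1+\lambda/r_j)\ge\lambda(A_j-A_{j-1})-2N/r_j^2 .$$

Summing over $j\le\kappa$ yields $\log L_\kappa\ge\lambda(A_\kappa-Y_\kappa)-2$. By optional stopping, $EL_\kappa=1$, so $Ee^{\lambda(A_\kappa-Y_\kappa)}\le e^2$. Add the inequalities for the two signs of $\lambda$. ∎

PROOF OF THEOREM 2.1. Let $y=\ell(p)$, so that $\psi(y)=\xi_p$. Because $F_0'(\xi_p)>0$ and $p<T$, there are $B<\infty$ and $\eta\in(0,y/3)$ such that $H(\psi(y+3\eta))<1$ and

$$|\psi(u)-\xi_p|\le B|u-y|\quad\text{for }|u-y|\le3\eta . \tag{2.5}$$

By (2.1), $a=P(V_1\ge y+3\eta)$ is positive. Take $N=\lfloor an/2\rfloor$, with $n$ so large that $N\ge\max(4,1/\eta)$.

Fix $t$ with $|\ell(t)-y|\le\eta$. Consider the stopping time $\kappa=\min(k(t),m)$, and put

$$D=Y_\kappa-A_\kappa,\qquad G=\{|D|\le\eta,\ Y_m\ge y+3\eta\}.$$

If $Y_m<y+3\eta$, then at most $an/2$ of the $V_i$ reach $y+3\eta$. A binomial $(n,a)$ variable is at most $an/2$ with probability at most $e^{-na^2/2}$ (Hoeffding, 1963). Hence Lemma 2.2, with Markov's inequality and $x^2\le2e^{x}$ for $x\ge0$, gives

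$$P(G^c)\le2e^{2-\eta\sqrt N}+e^{-na^2/2},\qquad E(D^2)\le4e^2/N . \tag{2.6}$$

On $G$ one has $k(t)\le m$, since otherwise $D=Y_m-A_m>y+3\eta-\ell(t)\ge2\eta$. Thus $A_k$ first reaches $\ell(t)$ at $k=\kappa$. It follows that $\delta_\kappa=1$ and, by (2.3), that $0\le A_\kappa-\ell(t)\le1/N$. Consequently

$$|Y_\kappa-y|\le|D|+N^{-1}+|\ell(t)-y|\le3\eta .$$

By (2.2) and (2.5),

$$|\hat Q_n(t)-\xi_p|\le B\big(|D|+N^{-1}+|\ell(t)-y|\big)\quad\text{on }G . \tag{2.7}$$

On $G^c$, use $|\hat Q_n(t)-\xi_p|^4\le\sum_{i=1}^n(X_i+\xi_p)^4$. By the Cauchy–Schwarz inequality and (2.6),

$$E\{[\hat Q_n(t)-\xi_p]^2I_{G^c}\}\le\{n\,E[(X_1+\xi_p)^4]\,P(G^c)\}^{1/2}=o(n^{-1}).$$

Together with (2.6) and (2.7), this shows that, uniformly in the values of $t$ considered,

$$E\{[\hat Q_n(t)-\xi_p]^2\}=O\big((t-p)^2+n^{-1}\big). \tag{2.8}$$

Finally, put $t_\pm=p\pm ch_n$. For large $n$, $Q_n(p)$ is an average of the nondecreasing function $\hat Q_n$ over $[t_-,t_+]$, so it lies between $\hat Q_n(t_-)$ and $\hat Q_n(t_+)$. Applying (2.8) at these two points completes the proof. ∎

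The argument allows $F_0$ to have atoms away from $\xi_p$ and allows $H$ to have atoms anywhere. The moment condition enters only on $G^c$. If Hölder's inequality is used there, it is enough that $E(X_1^\gamma)<\infty$ for some $\gamma>2$.

## 3. ASYMPTOTIC NORMALITY

Let $F=1-(1-F_0)(1-H)$ and $F_0^*(x)=P(X_1\le x,\ \Delta_1=1)$, and define the smoothed true quantile

$$Q^0(p,h_n)=h_n^{-1}\int_0^1Q^0(t)\,K\big((t-p)/h_n\big)\,dt .$$

The next result is Theorem 2.1 of Lio and Padgett (1985), without their symmetry condition on $K$.

**THEOREM 3.1.** *Suppose that (h.1), (K.1), and (F.1) hold, $0<p<T$, and $f_0$ is continuous and positive at $\xi_p$. Then $n^{1/2}[Q_n(p)-Q^0(p,h_n)]$ converges in distribution to a normal law with mean zero and variance $b^2v$, where*

$$b=\frac{1-p}{f_0(\xi_p)},\qquad v=\int_0^{\xi_p}\frac{dF_0^*(x)}{[1-F(x)]^2}.$$

PROOF. Keep the notation of the preceding proof, and put

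$$\kappa_\pm=\min(k(t_\pm),m),\qquad M_k=Y_k-\sum_{j\le k}\delta_j/r_j\quad(k\le m),\qquad M=M_{\kappa_-}.$$

Differentiating (2.4) once and twice at $\lambda=0$ shows that $M_k$ is a martingale with

$$E[(M_k-M_{k-1})^2\mid\mathcal F_{k-1}]=E[\delta_k\mid\mathcal F_{k-1}]/r_k^2 .$$

In particular, $E(M^2)\le1/N$. Since $\delta_k/r_k^2\le(A_k-A_{k-1})/N$, Doob's $L^2$ inequality and (2.3) give

$$E\max_{\kappa_-\le k\le\kappa_+}(M_k-M)^2\le\frac4N\,E(A_{\kappa_+}-A_{\kappa_-})\le\frac4N\Big[\ell(t_+)-\ell(t_-)+\frac1N\Big]=o(n^{-1}).$$

The bound (2.6) used no moment condition, so $k(t_+)\le m$ with probability tending to one. On that event, for every $t\in[t_-,t_+]$, one has $\hat Q_n(t)=\psi(Y_{k(t)})$ by (2.2), and $|Y_{k(t)}-\ell(t)-M_{k(t)}|\le2/N$ by (2.3). Hence, uniformly in these $t$,

$$Y_{k(t)}-\ell(t)=M+o_p(n^{-1/2}). \tag{3.1}$$

The conditions on $f_0$ imply that $[\psi(u)-\psi(u')]/(u-u')\to b$ as distinct $u,u'$ tend to $y$. Since $Q^0(t)=\psi(\ell(t))$, applying $\psi$ in (3.1) and averaging against the kernel gives

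$$Q_n(p)-Q^0(p,h_n)=bM+o_p(n^{-1/2}). \tag{3.2}$$

It remains to find the limit law of $n^{1/2}M$. Let $\pi(u)=P(V_1\ge u)$, let $\pi_n$ be its empirical version, and put

$$R=n\sum_{j\le\kappa_-}\frac{\delta_j}{r_j^2}=\frac1n\sum_{i=1}^n\frac{\Delta_i\,I(V_i\le Y_{\kappa_-})}{\pi_n(V_i)^2}.$$

By (2.3), $R\le n/N$ is bounded. By (3.1), $Y_{\kappa_-}\to y$ in probability, and $\pi\ge a$ on $[0,y+3\eta]$. The Glivenko–Cantelli theorem and the law of large numbers therefore give, in probability,

$$R\to E\big[\Delta_1I(W_1\le y)\,\pi(W_1)^{-2}\big]=v .$$

The last equality holds because $F_0$ is continuous, so that $\pi(W_1)=1-F(X_1^0)$ almost surely.

For fixed real $\theta$ and large $n$, let $L(\theta)$ denote $L_{\kappa_-}$ with $\lambda=\theta n^{1/2}$. Then $EL(\theta)=1$. Expanding the logarithm,

$$L(\theta)=\exp\{-\theta n^{1/2}M-\theta^2R/2+O(n^{-1/2})\},$$

where the remainder has a nonrandom bound by (2.3). As $R$ is bounded, $L(\theta)^2$ is at most a constant multiple of $L(2\theta)$, so $E[L(\theta)^2]=O(1)$. The Cauchy–Schwarz inequality and bounded convergence now give

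$$E\exp(-\theta n^{1/2}M)=E\big[L(\theta)\exp\{\theta^2R/2+O(n^{-1/2})\}\big]\to e^{\theta^2v/2}.$$

Thus $n^{1/2}M$ is asymptotically normal with mean zero and variance $v$, and the theorem follows from (3.2). ∎
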